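\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Pe}{\overline{P_e}}
\newcommand{\Epw}{E_{\rm pw}}

\begin{document}
\title{How much can be gained by avoiding Jensen's inequality\\
for pairwise independent code ensembles?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Once Jensen's inequality is applied, Gallager's bound assigns the same exponent $E_r(R,Q)$ to all ensembles whose codewords are pairwise independent with a product distribution $Q$. We determine the largest true exponent of the average error probability in this class, for every memoryless channel with finite alphabets, every $Q$ and every rate $R>0$. The answer is a single-letter formula, proved by a construction and a matching lower bound on the error probability. It exceeds $E_r(R,Q)$ in an explicit, possibly empty, open interval of rates, and equals $E_r(R,Q)$ below and above that interval. Inside the interval, a gain appears already in the generalized Chernoff bound, which is the quantity that the replica method evaluates. When the transition graph of the channel is connected on the support of $Q$, there is no gain for an optimal $Q$. For other $Q$ the exponent can at most double, and the factor two is sharp.
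\end{abstract}

\section{Introduction}
Information theory and statistical mechanics both assess channel coding by averaging over an ensemble of codes. In Gallager's scheme \cite{Gallager1965}, the average contains a fractional moment, which is bounded by Jensen's inequality. Kabashima \cite{Kabashima} evaluated this moment directly by the non-rigorous replica method. He recovered the random coding exponent for independent codewords, and obtained improvements for low-density parity-check (LDPC) codes. He concluded that, for general ensembles, results based on Jensen's inequality may leave room for improvement.

We measure this room for the random coding exponent itself. The Jensen step retains only the joint distribution of two codewords. It therefore gives the same answer for all pairwise independent ensembles, and we ask how small the average error probability of such an ensemble can really be.

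The closest earlier results concern special ensembles. Gallager \cite{Gallager1973} showed that his exponent is exact for independent codewords, by an argument that needs independence of triples. Domb, Zamir and Feder \cite{DZF} extended this to the ensemble of all linear codes with a random shift, using its exact three-codeword distribution. Exact exponents for other decoding rules \cite{Merhav,Scarlett} are also derived for independently drawn codewords. The results of \cite{Cocco} hold for general pairwise independent ensembles, but they bound the error probability of typical or expurgated codes from above. Lower bounds from the distance distribution of a single code are studied in \cite{BargMcGregor}. None of these works determines the largest average exponent that pairwise independence permits.

We find that Gallager's tightness theorem can fail under pairwise independence, even on a binary symmetric channel (BSC) with a biased input. The reason is that the words responsible for errors may be so rare that a typical code contains none of them. An ensemble can then make these words appear in large bunches without changing any pair statistics. Our lower bound shows that no other mechanism gives a larger exponent.

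The rest of the article proceeds as follows. Sections 2 and 3 fix the framework and recall the conventional bound. Section 4 states and proves the formula for the largest exponent. In section 5 we use it to find when Jensen's inequality loses, and by how much. Section 6 contains a summary and discussion.

\section{Framework of pairwise independent coding}
Let $P(y|x)$ be a memoryless channel with finite alphabets ${\cal X}$ and ${\cal Y}$, and let $Q$ be a distribution on ${\cal X}$. We delete inputs with $Q(x)=0$ and outputs that can then no longer occur. For words of length $N$, put $P(\by|\bx)=\prod_lP(y_l|x_l)$ and $Q(\bx)=\prod_lQ(x_l)$. Rates are measured in nats.

A code is a list ${\cal C}=(\bx_1,\ldots,\bx_M)$ of words, with repetitions allowed. For equiprobable messages, its maximum likelihood error probability is
\begin{equation}
P_e({\cal C})=\frac1M\sum_{\by}\Big(\sum_mP(\by|\bx_m)-\max_mP(\by|\bx_m)\Big).
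\label{Pe}
\end{equation}
A random code is a {\em pairwise independent $Q$-ensemble} if
\begin{equation}
\Prob(\bx_m=\bx,\ \bx_s=\bx')=Q(\bx)Q(\bx')\qquad\mbox{for all $m\ne s$ and all $\bx,\bx'$}.
\label{pairwise}
\end{equation}
An overline denotes the ensemble average, and $\Pe=\overline{P_e({\cal C})}$. Our object is
\[
\Epw(R,Q)=\sup\ \limsup_{N\to\infty}\Big(-\frac1N\ln\Pe\Big),
\]
where the supremum is over all sequences of such ensembles of rate $R$, meaning that $N^{-1}\ln M\to R$.

\section{Conventional scheme and its expression by types}
\subsection{Generalized Chernoff bound and Jensen's inequality}
For $\rho,\lambda>0$ with $\lambda\rho<1$, the averaged generalized Chernoff bound is
\begin{equation}
\Pe\le{\cal F}(\rho,\lambda)=\frac1M\sum_{m,\by}
\overline{P(\by|\bx_m)^{1-\lambda\rho}\Big(\sum_{s\ne m}P(\by|\bx_s)^\lambda\Big)^\rho}.
\label{chernoff}
\end{equation}
Take $\rho\le1$ and $\lambda=1/(1+\rho)$, and apply Jensen's inequality conditionally on $\bx_m$. Under (\ref{pairwise}), this gives $\Pe\le e^{-NE_r(R,Q)+o(N)}$ \cite{Gallager1965}, where
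\[
E_r(R,Q)=\max_{0\le\rho\le1}\{E_0(\rho)-\rho R\},\qquad
E_0(\rho)=-\ln\sum_y\alpha_\rho(y)^{1+\rho},
\]
and $\alpha_\rho(y)=\sum_xQ(x)P(y|x)^{1/(1+\rho)}$.

\subsection{Expression by joint types}
Let ${\cal S}=\{(x,y):P(y|x)>0\}$. The letter $\mu$ always denotes a distribution on ${\cal S}$, with marginals $\mu_X$ and $\mu_Y$. We write $H$ for entropy, $\KL$ for relative entropy, and $[a]^+=\max(a,0)$. Define
\[
D(\mu)=\sum\mu(x,y)\ln\frac{\mu(x,y)}{Q(x)P(y|x)},\qquad
J(\mu)=\sum\mu(x,y)\ln\frac{\mu(x,y)}{Q(x)\mu_Y(y)},
\]
and $L(\mu)=\sum\mu(x,y)\ln P(y|x)$. The functions $D$ and $J$ are non-negative, continuous and convex, and
\begin{equation}
D(\mu)=J(\mu)-H(\mu_Y)-L(\mu).
\label{DJL}
\end{equation}
With $\nu_\rho(y)=e^{E_0(\rho)}\alpha_\rho(y)^{1+\rho}$ and $V_\rho(x|y)=Q(x)P(y|x)^{1/(1+\rho)}/\alpha_\rho(y)$, substitution gives
\[
D(\mu)+\rho J(\mu)=E_0(\rho)+\KL(\mu_Y\|\nu_\rho)+(1+\rho)\KL(\mu\|\mu_YV_\rho).
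\]
The minimax theorem then yields the familiar form
\begin{equation}
E_r(R,Q)=\min_\mu\{D(\mu)+[J(\mu)-R]^+\}.
\label{Er}
\end{equation}
The same identity shows that $D+J$ has minimum $E_0(1)$, attained only at
\begin{equation}
\mu^*(x,y)=e^{E_0(1)}\,Q(x)\sqrt{P(y|x)}\,\alpha_1(y).
\label{mustar}
\end{equation}
Thus $E_r(R,Q)=E_0(1)-R$ up to the critical rate $R_b=J(\mu^*)$.

Suppose $\mu$ is a type of length $N$ and $\by$ has type $\mu_Y$. The {\em shell} $A(\mu,\by)$ is the set of $\bx$ such that $(\bx,\by)$ has joint type $\mu$. Let $T(\by)$ be the type class of $\by$. We use the standard estimates \cite{CK}
\begin{equation}
Q(A(\mu,\by))\doteq e^{-NJ(\mu)},\qquad |T(\by)|\doteq e^{NH(\mu_Y)},\qquad
P(\by|\bx)=e^{NL(\mu)}\ \mbox{ on }A(\mu,\by).
\label{types}
\end{equation}
Here and below, $\doteq$ and $\lesssim$ hide factors polynomial in $N$, uniformly in the types. The number of types is also polynomial in $N$.

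\section{The largest exponent of pairwise independent ensembles}
\subsection{A single-letter formula}
Regard ${\cal S}$ as the edge set of a bipartite graph on ${\cal X}$ and ${\cal Y}$. We call the channel {\em connected} if this graph is connected. The {\em pattern} of an input or output word is the sequence of the connected components that contain its letters. If $P(\by|\bx)>0$, then $\bx$ and $\by$ have the same pattern. Let $\sigma(\mu)$ be the distribution that $\mu$ induces on the components. A connected channel has only one pattern, so $\sigma$ can be ignored in that case.

A {\em cell} is the set of input words with a given type and a given pattern. A type class splits evenly among its patterns. Hence a non-empty cell $\Gamma$ of type $\mu_X$ satisfies
\begin{equation}
Q(\Gamma)\doteq e^{-Nc(\mu)},\qquad c(\mu)=\KL(\mu_X\|Q)+H(\sigma(\mu)).
\label{cell}
\end{equation}
The function $c$ depends only on $\mu_X$. The difference $J(\mu)-c(\mu)$ is the mutual information between input and output given the component, so $0\le c\le J$.

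For $\mu_Y=\mu'_Y$, define the symmetric function
\begin{align}
f(\mu,\mu')&=\max\{D(\mu)+J(\mu'),\ D(\mu')+J(\mu)\}\nonumber\\
&=J(\mu)+J(\mu')-H(\mu_Y)-\min\{L(\mu),L(\mu')\}.
\label{f}
\end{align}
It is the exponent for confusing two independent words through these joint types. For a distribution $\sigma$ on the components, put
\begin{align}
E_\sigma(R)&=\min\{D(\mu)+[J(\mu)-R]^+:\ \sigma(\mu)=\sigma\},\label{Esigma}\\
U_\sigma(t)&=\inf\{f(\mu,\mu'):\ \sigma(\mu)=\sigma,\ \mu'_Y=\mu_Y,\ c(\mu)<t\},\label{U}\\
G_\sigma(R)&=\max\Big\{E_\sigma(R),\ \sup_{t\ge R}\min\big[\,t+E_\sigma(R+t),\ U_\sigma(t)-R\,\big]\Big\},
\label{G}
\end{align}
with $\inf\emptyset=+\infty$. The value $G_\sigma(R)$ is finite, since $U_\sigma(t)$ is bounded for large $t$.

\begin{theorem}\label{main}
For every memoryless channel with finite alphabets, every $Q$ and every $R>0$,
\[
\Epw(R,Q)=\inf_\sigma G_\sigma(R).
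\]
For some sequence of pairwise independent $Q$-ensembles of rate $R$, the quantity $-N^{-1}\ln\Pe$ converges to this value.
\end{theorem}

For a connected channel, the formula reads
\begin{equation}
\Epw(R,Q)=\max\Big\{E_r(R,Q),\ \sup_{t\ge R}\min\big[\,t+E_r(R+t,Q),\ U(t)-R\,\big]\Big\}.
\label{connected}
\end{equation}
The parameter $t$ specifies that cells of probability at most about $e^{-Nt}$ are bunched. The first term of the minimum accounts for errors inside a bunch. The second is the union bound for the remaining pairs.

\subsection{Construction by bunching rare words}
Put $q=(N+1)^{|{\cal X}|}$, which bounds the number of input types and the number of pattern types. Let $M=\lfloor e^{NR}/(2q^3)\rfloor$, with $N$ large. Declare each pattern type $\sigma$ either inactive, or active with a threshold $t_\sigma\ge R$. The choice is made later.

For a pattern $\bu$ of active type $\sigma$, the {\em block} $B_{\bu}$ is the union of the cells with pattern $\bu$ and $c\ge t_\sigma$. Empty blocks are discarded. An input type class has probability at most $e^{-N\KL(\mu_X\|Q)}$, and there are at least $e^{NH(\sigma)}/q$ patterns of type $\sigma$. Therefore
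\begin{equation}
Q(B_{\bu})\le q^2e^{-Nt_\sigma}\le\frac1{2qM}.
\label{blockmass}
\end{equation}

\begin{lemma}\label{bunch}
There is a pairwise independent $Q$-ensemble such that, for every block $B$, every $\bx\in B$ and every $m$,
\begin{equation}
\Prob(\bx_m=\bx,\ \mbox{and }\bx_s\in B\mbox{ for some }s\ne m)\le2q\,Q(\bx)Q(B).
\label{share}
\end{equation}
\end{lemma}

For independent codewords, this probability would be about $MQ(\bx)Q(B)$. The proof combines two standard pairwise independent distributions, ``none, one or all'' and ``all equal or all distinct''. For distributions of this kind, see \cite{Joffe,BGP}.

\begin{proof}
Group the blocks into classes by pattern type. Blocks in one class have equal probability. The words lying in no block form one more class. There are at most $2q$ classes, so we can reserve a class of probability at least $1/(2q)$.

Process the blocks outside the reserved class in a fixed order. When $B$ is reached, let $\Omega$ be the complement of the blocks already processed, and put $w=Q(B)/Q(\Omega)$. By (\ref{blockmass}), $w\le2qQ(B)\le1/M$. If $M'\ge1$ messages are still unassigned, choose one of the following alternatives.
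\begin{itemize}
\item With probability $w^2$, assign all of them to $B$.
\item For each of them, with probability $w-w^2$, assign that message alone to $B$.
\item With the remaining probability, which is at least $1-M'w\ge0$, assign none.
\end{itemize}
The indicators of assignment are pairwise independent with mean $w$. Messages assigned to a block $B$ always receive independent words from $Q(\cdot|B)$.

At the end, $\Omega$ is the reserved class. If it consists of the words in no block, draw the remaining codewords independently from $Q(\cdot|\Omega)$. Otherwise it consists of $n$ equiprobable blocks $B$, and $w=1/n\le2qQ(B)\le1/M$. With probability $w$, assign all remaining messages to one uniformly chosen block. With probability $1-w$, assign them to distinct blocks by a uniformly chosen injection. Two given messages then receive any given ordered pair of blocks with probability $n^{-2}$.

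Backward induction shows that at each stage, conditionally on the past, the unassigned messages receive pairwise independent words with distribution $Q(\cdot|\Omega)$. At the first stage, this is (\ref{pairwise}).

Message $m$ is still unassigned at the stage of $B$ with probability $Q(\Omega)$. It then shares $B$ with another message with probability at most $w^2$. The left side of (\ref{share}) is thus at most $Q(\Omega)w^2Q(\bx)/Q(B)=wQ(\bx)$.
\end{proof}

\subsection{Upper bound on the error probability}
Let message $m$ be sent. An error requires some $s\ne m$ with $P(\by|\bx_s)\ge P(\by|\bx_m)$. The joint types $\mu$ of $(\bx_m,\by)$ and $\mu'$ of $(\bx_s,\by)$ then satisfy $\mu'_Y=\mu_Y$ and $L(\mu')\ge L(\mu)$. Put $\sigma=\sigma(\mu)=\sigma(\mu')$. For every $r$,
\begin{equation}
D(\mu)+[J(\mu')-r]^+\ge E_\sigma(r).
\label{compare}
\end{equation}
Indeed, if $J(\mu')\ge J(\mu)$, use $\mu$ in (\ref{Esigma}). Otherwise (\ref{DJL}) gives $D(\mu)\ge D(\mu')$, and we use $\mu'$.

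Let $\pi$ be the probability that $(\bx_m,\by)$ has type $\mu$ and another codeword lies in $A(\mu',\by)$. By (\ref{pairwise}), (\ref{types}) and the union bound,
\begin{equation}
\pi\lesssim e^{-ND(\mu)},\qquad \pi\lesssim e^{-N(D(\mu)+J(\mu')-R)}=e^{-N(f(\mu,\mu')-R)}.
\label{pi}
\end{equation}
There are three cases.
\begin{itemize}
\item If $\sigma$ is inactive, (\ref{compare}) and (\ref{pi}) give $\pi\lesssim e^{-NE_\sigma(R)}$.
\item If $\sigma$ is active and $\min\{c(\mu),c(\mu')\}<t_\sigma$, then (\ref{pi}) gives $\pi\lesssim e^{-N(U_\sigma(t_\sigma)-R)}$.
\item Otherwise the two words lie in the same block, so (\ref{blockmass}) and (\ref{share}) give $\pi\lesssim e^{-N(D(\mu)+t_\sigma)}$. Combining this with (\ref{pi}), and with (\ref{compare}) at $r=R+t_\sigma$, gives $\pi\lesssim e^{-N(t_\sigma+E_\sigma(R+t_\sigma))}$.
\end{itemize}
Make $\sigma$ inactive if $G_\sigma(R)=E_\sigma(R)$. Otherwise choose $t_\sigma$ so that the supremum in (\ref{G}) is attained within $1/N$. Summing over types gives $\Pe\lesssim\exp[-N\inf_\sigma G_\sigma(R)]$, which is one half of theorem \ref{main}.

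\subsection{Rigidity of the occupation numbers}
Now take an arbitrary pairwise independent $Q$-ensemble. Applying one uniformly random permutation of the positions to all codewords preserves (\ref{pairwise}) and $\Pe$. We may therefore assume that the ensemble is permutation invariant.

For a set $A$ of words, let $n_A$ be the number of messages whose codeword lies in $A$. For non-empty $A$, define
\[
\xi_A=\frac{[n_A-1]^+}{\sqrt{M(M-1)}\;Q(A)}.
\]
We regard $\xi_A$ as a vector, with inner product $\langle\xi,\xi'\rangle=\overline{\xi\xi'}$ and norm $\|\cdot\|$. The next lemma says that these vectors nearly coincide when the error probability is far below the corresponding term of the union bound.

\begin{lemma}\label{local}
We have $\|\xi_A\|\le1$. If $P(\by|\bx)\ge\beta>0$ for all $\bx\in A\cup A'$, then
\begin{equation}
\overline{[n_{A\cup A'}-1]^+}\le\frac{M\,\Pe}{\beta\,|T(\by)|},
\label{excess}
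\end{equation}
and
\begin{equation}
\tfrac12\|\xi_A-\xi_{A'}\|^2\le1-\langle\xi_A,\xi_{A'}\rangle
\le\frac{\Pe}{(M-1)\,Q(A)\,Q(A')\,\beta\,|T(\by)|}.
\label{close}
\end{equation}
\end{lemma}

\begin{proof}
The term of $\by$ in the sum (\ref{Pe}) is at least $\beta[n_{A\cup A'}-1]^+$. By permutation invariance, all terms indexed by $T(\by)$ have the same average. This proves (\ref{excess}).

The number of ordered pairs $m\ne s$ with $\bx_m\in A$ and $\bx_s\in A'$ is $Z=n_An_{A'}-n_{A\cap A'}$. By (\ref{pairwise}), $\overline Z=M(M-1)Q(A)Q(A')$. If $n_A,n_{A'}\ge1$, then
\[
Z=(n_A-1)(n_{A'}-1)+(n_{A\cup A'}-1),
\]
and otherwise $Z=0$. In both cases,
\[
0\le Z-[n_A-1]^+[n_{A'}-1]^+\le[n_{A\cup A'}-1]^+.
\]
Averaging the left inequality with $A'=A$ gives $\|\xi_A\|\le1$, and hence the first inequality of (\ref{close}). Averaging the right inequality and using (\ref{excess}) gives the second.
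\end{proof}

For the rest of this section, suppose that the rate is $R$ and that $\Pe\le e^{-NE}$ for infinitely many $N$. All limits are taken along these $N$. For two shells of the same output, (\ref{types}), (\ref{f}) and (\ref{close}) give
\begin{equation}
\tfrac12\|\xi_{A(\mu,\by)}-\xi_{A(\mu',\by)}\|^2\le
1-\langle\xi_{A(\mu,\by)},\xi_{A(\mu',\by)}\rangle\le e^{-N(E+R-f(\mu,\mu'))+o(N)}.
\label{shells}
\end{equation}
An exponentially small error can be summed along a path of length $O(N)$. This lets us compare shells of distant outputs.

\begin{lemma}\label{rigid}
Fix $\epsilon>0$. Let $\mu,\tilde\mu$ be types on which $D+J\le E+R-\epsilon$. Let $\by,\tilde\by$ have types $\mu_Y,\tilde\mu_Y$ and the same pattern. Then $\|\xi_{A(\mu,\by)}-\xi_{A(\tilde\mu,\tilde\by)}\|\to0$, uniformly in these choices.
\end{lemma}

\begin{proof}
Choose $\bx\in A(\mu,\by)$ and $\tilde\bx\in A(\tilde\mu,\tilde\by)$. We transform $(\bx,\by)$ into $(\tilde\bx,\tilde\by)$ inside ${\cal S}^N$. Group the positions $l$ by the value of $(x_l,y_l,\tilde x_l,\tilde y_l)$. As $\theta$ increases from 0 to 1, keep $\lfloor\theta n\rfloor$ positions of each group of size $n$ switched to their final values. Simultaneous switches are performed one after another.

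The patterns agree, so the edges $(x_l,y_l)$ and $(\tilde x_l,\tilde y_l)$ lie in the same component. Each switch can therefore be made in at most $|{\cal S}|$ steps, each of which changes only the input letter or only the output letter. Every joint type along the path is within $O(1/N)$ of the segment from $\mu$ to $\tilde\mu$. By convexity and uniform continuity, it satisfies $D+J\le E+R-\epsilon+o(1)$.

Each pair of words on the path determines a shell. We claim that the vectors of consecutive shells are at distance at most $e^{-N\epsilon/2+o(N)}$. If the input letter changes, this follows from (\ref{shells}) and the uniform continuity of $D$ and $J$.

Suppose instead that the output letter at position $l$ changes, while the input letter there is $a$. The two shells contain the same set $A^\circ$ of words having $a$ at position $l$. Consider either shell. It is invariant under permutations of the positions that carry the same output letter as $l$. Each of its words has $a$ at one or more of those positions, and $Q$ is constant on it. Hence $A^\circ$ has at least a fraction $1/N$ of its probability. Applying (\ref{close}) to each shell and $A^\circ$, with the output word of that shell, proves the claim.

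The path has at most $N|{\cal S}|$ steps, so the triangle inequality completes the proof.
\end{proof}

\subsection{Matching lower bound on the error probability}
To finish the proof of theorem \ref{main}, we show that $E\le G_\sigma(R)$ for every $\sigma$. We may assume $E>E_\sigma(R)$. Define
\begin{align*}
{\cal K}&=\{\mu:\ \sigma(\mu)=\sigma,\ D(\mu)+J(\mu)<E+R\},\\
{\cal K}_1&=\{\mu_1:\ \sigma(\mu_1)=\sigma,\ f(\mu_1,\mu_2)<E+R\mbox{ for some $\mu_2$ with }(\mu_2)_Y=(\mu_1)_Y\}.
\end{align*}
Then ${\cal K}\subset{\cal K}_1$. A minimizer $\mu_0$ in (\ref{Esigma}) belongs to ${\cal K}$ and has $D(\mu_0)<E$. Put $t=\inf_{{\cal K}_1}c$. No element of ${\cal K}_1$ has $c<t$, so
\begin{equation}
U_\sigma(t)-R\ge E.
\label{first}
\end{equation}
It remains to prove that $t\ge R$ and $t+E_\sigma(R+t)\ge E$.

Fix $\mu\in{\cal K}$ and $\mu_1\in{\cal K}_1$, with a partner $\mu_2$. By (\ref{f}),
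\[
f(\mu_1,\mu_1)+f(\mu_2,\mu_2)\le2f(\mu_1,\mu_2),
\]
so $\mu_1$ or $\mu_2$ belongs to ${\cal K}$. In the former case, replace $\mu_2$ by $\mu_1$. Thus we may assume $\mu_2\in{\cal K}$.

Approximate these three distributions by types of length $N$. To do so, round first $\sigma$, then the output marginals within each component, and then the conditional distributions of the input. The three types then have a common pattern type, and the last two have a common output marginal. The strict inequalities persist with a fixed margin. We keep the same symbols for the types.

Fix a pattern $\bu$ of the common pattern type, and an output $\by$ of type $\mu_Y$ and pattern $\bu$. Put $\xi=\xi_{A(\mu,\by)}$. Equation (\ref{shells}) with $\mu'=\mu$ gives $\|\xi\|\to1$. Let $\by_1$ be any output of type $(\mu_1)_Y$ and pattern $\bu$. By (\ref{shells}), $\xi_{A(\mu_1,\by_1)}$ is within $o(1)$ of $\xi_{A(\mu_2,\by_1)}$. By lemma \ref{rigid}, the latter is within $o(1)$ of $\xi$. Hence, uniformly in $\by_1$,
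\begin{equation}
\langle\xi,\xi_{A(\mu_1,\by_1)}\rangle\ge1-o(1).
\label{aligned}
\end{equation}

Let $\Gamma$ be the cell of type $(\mu_1)_X$ and pattern $\bu$. The permutations preserving $\bu$ act transitively on $\Gamma$ and on the outputs $\by_1$. The shells $A=A(\mu_1,\by_1)\subset\Gamma$ therefore have equal size and cover $\Gamma$ evenly. Consequently, the mean of $n_A/Q(A)$ over $\by_1$ is $n_\Gamma/Q(\Gamma)$. Since $\xi\ge0$ and $[n_A-1]^+\le n_A$, averaging (\ref{aligned}) over $\by_1$ gives
\begin{equation}
\langle\xi,\zeta\rangle\ge1-o(1),\qquad \zeta=\frac{n_\Gamma}{MQ(\Gamma)}.
\label{zeta}
\end{equation}
On the other hand, (\ref{excess}), (\ref{types}) and (\ref{DJL}) give
\begin{equation}
\overline{\xi}\le e^{-N(E-D(\mu))+o(N)}.
\label{mean}
\end{equation}
We use these two estimates twice.

First, (\ref{pairwise}) implies that $\zeta$ has mean 1 and variance at most $1/(MQ(\Gamma))$. If $c(\mu_1)<R$, this variance tends to zero by (\ref{cell}). Choosing $\mu=\mu_0$ then gives
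\[
\langle\xi,\zeta\rangle\le\overline\xi+\|\zeta-1\|\to0,
\]
which contradicts (\ref{zeta}). Hence $t\ge R$.

Second, $n_\Gamma\le M$, so $\zeta\le e^{Nc(\mu_1)+o(N)}$ for every code. Equations (\ref{zeta}) and (\ref{mean}) then force $E\le D(\mu)+c(\mu_1)$. Taking the infimum over $\mu_1$ gives $E\le D(\mu)+t$ for all $\mu\in{\cal K}$. Every other $\mu$ with $\sigma(\mu)=\sigma$ satisfies $E\le D(\mu)+J(\mu)-R$. Therefore
\begin{equation}
E\le\min_{\sigma(\mu)=\sigma}\big\{D(\mu)+\max[t,\,J(\mu)-R]\big\}=t+E_\sigma(R+t).
\label{second}
\end{equation}
Equations (\ref{first}) and (\ref{second}), with $t\ge R$, give $E\le G_\sigma(R)$. This proves theorem \ref{main}. \qed

\section{Analysis of the loss due to Jensen's inequality}
\subsection{The interval of rates with a gain}
Split the critical rate into two non-negative parts,
\begin{equation}
R_+=c(\mu^*),\qquad R_-=R_b-R_+.
\label{window}
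\end{equation}
For a connected channel, $R_+=\KL(\mu^*_X\|Q)$, and $R_-$ is the mutual information of $\mu^*$. Either part may be the larger one.

\begin{theorem}\label{dichotomy}
Consider a memoryless channel with finite alphabets, any $Q$, and $R>0$.
\begin{enumerate}
\item[(i)] If $R\le R_-$ or $R>R_+$, then $-N^{-1}\ln\Pe\to E_r(R,Q)$ for every sequence of pairwise independent $Q$-ensembles of rate $R$.
\item[(ii)] If $R_-<R<R_+$, there is such a sequence for which, for every fixed $0<\rho<1$,
\[
\liminf_{N\to\infty}\Big(-\frac1N\ln{\cal F}\Big(\rho,\frac1{2\rho}\Big)\Big)>E_r(R,Q).
\]
In particular, $\Epw(R,Q)>E_r(R,Q)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take any $\mu$ and put $\sigma=\sigma(\mu)$. For $t>c(\mu)$, we have $U_\sigma(t)\le D(\mu)+J(\mu)$. For $t\le c(\mu)$, we have $t+E_\sigma(R+t)\le D(\mu)+\max[c(\mu),J(\mu)-R]$. Theorem \ref{main} therefore gives
\begin{align}
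\Epw(R,Q)&\le D(\mu)+\max[c(\mu),\,J(\mu)-R]&&\mbox{for all }\mu,\label{b1}\\
\Epw(R,Q)&\le D(\mu)+[J(\mu)-R]^+&&\mbox{if }c(\mu)<R.\label{b2}
\end{align}
For $R\le R_-$, use (\ref{b1}) at $\mu^*$. For $R_+<R\le R_b$, use (\ref{b2}) at $\mu^*$. Both give $\Epw(R,Q)\le E_0(1)-R=E_r(R,Q)$.

For $R>R_b$, a minimizer $\mu_0$ in (\ref{Er}) has $J(\mu_0)\le R$. Otherwise it would be a local minimizer of the convex function $D+J$, and would equal $\mu^*$. For $0<\epsilon<1$, the distribution $(1-\epsilon)\mu_0+\epsilon\mu^*$ thus has $c\le J<R$. Apply (\ref{b2}) to it and let $\epsilon\to0$. In all cases, the opposite inequality is Gallager's bound.

(ii) Choose $t$ with $\max(R,R_b-R)<t<R_+$. Use lemma \ref{bunch} with every $\sigma$ active and $t_\sigma=t$. In (\ref{chernoff}), split the inner sum by joint types and use $(a+b)^\rho\le a^\rho+b^\rho$. For a message $m$ and $\lambda\rho=1/2$, a pair of types with $\mu'_Y=\mu_Y$ contributes
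\[
\sum_{\by\ {\rm of\ type}\ \mu_Y}e^{N(L(\mu)+L(\mu'))/2}\;\overline{\chi\,n^\rho}.
\]
Here $\chi$ is the indicator of $\bx_m\in A(\mu,\by)$, and $n$ counts the other messages with codewords in $A(\mu',\by)$. Put $g=D+J$. Since $n^\rho\le n$, the contribution is
\begin{equation}
\lesssim\exp\Big[-N\Big(\frac{g(\mu)+g(\mu')}2-R\Big)\Big].
\label{bhat}
\end{equation}
If $c(\mu),c(\mu')\ge t$, H\"older's inequality, (\ref{blockmass}) and (\ref{share}) also give
\[
\overline{\chi n^\rho}\le(\overline{\chi n})^\rho\,\Prob(\chi n\ge1)^{1-\rho}
\lesssim e^{-NJ(\mu)}\,e^{N\rho(R-J(\mu'))}\,e^{-N(1-\rho)t}.
\]
This adds $(1-\rho)(R+t-J(\mu'))$ to the exponent in (\ref{bhat}).

Choose $\delta>0$ and an open neighbourhood of $\mu^*$ on which $c>t$ and $J<R+t-\delta$. If both types lie in this neighbourhood, the exponent is at least $E_0(1)-R+(1-\rho)\delta$. Outside it, $g\ge E_0(1)+\delta'$ for some $\delta'>0$, because $\mu^*$ is the unique minimizer of $g$. For all other pairs, (\ref{bhat}) thus has exponent at least $E_0(1)-R+\delta'/2$. Since $R<R_+\le R_b$, we have $E_0(1)-R=E_r(R,Q)$, and summing over types proves the assertion.
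\end{proof}

\subsection{Size of the gain on connected channels}
\begin{theorem}\label{two}
Let the channel have finite alphabets and be connected on the support of $Q$, and let $R>0$. Then
\[
\Epw(R,Q)\le2E_r(R,Q).
\]
The constant 2 cannot be lowered, even for the class of BSCs with arbitrary $Q$. If, in addition, $Q$ maximizes $E_r(R,\cdot)$, then $\Epw(R,Q)=E_r(R,Q)$.
\end{theorem}

\begin{proof}
By theorem \ref{dichotomy}, we may assume $R\le R_+$, so that $E_r(R,Q)=E_0(1)-R$. Equation (\ref{b1}) at $\mu^*$ gives $\Epw(R,Q)\le E_0(1)$. By data processing, $R_+=\KL(\mu_X^*\|Q)$ is at most each of $D(\mu^*)$ and $J(\mu^*)$. Hence $R\le E_0(1)/2$, which proves the inequality. Its sharpness is shown in appendix A.

Now let $Q$ maximize $E_r(R,\cdot)$, still with $R\le R_+$. Since $E_r\ge E_0(1)-R$ for every input distribution, $Q$ also maximizes $E_0(1)$. The Lagrange condition says that $\sum_y\sqrt{P(y|x)}\,\alpha_1(y)$ is constant on the support of $Q$. Equation (\ref{mustar}) then gives $\mu^*_X=Q$, so $R_+=0$. This contradicts $0<R\le R_+$. Thus $R>R_+$, and theorem \ref{dichotomy}(i) applies.
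\end{proof}

\subsection{Examples}
\paragraph{Symmetric channels with uniform input.}
Take a binary-input output-symmetric channel with an output that both inputs can produce. For uniform $Q$, we have $R_+=0$, so every pairwise independent ensemble has exponent exactly $E_r(R,Q)$. This covers random Toeplitz generator matrices with a random shift. It also covers $\bx_m=am+b$, where $a$ and $b$ are independent and uniform in $\mathbb{F}_{2^N}$, and the messages are distinct field elements. In this ensemble, two codewords determine all the others.

\paragraph{A BSC with biased input.}
For crossover probability $0.001$ and $Q(1)=0.05$, equations (\ref{mustar}) and (\ref{window}) give $R_-\simeq0.020$ and $R_+\simeq0.032$. Between these rates, some pairwise independent ensembles are exponentially better than independent codewords.

\paragraph{A gain with the optimal input.}
Let each channel use carry one of $n\ge2$ symbols without noise, together with one bit through a BSC with crossover probability in $(0,1/2)$. The uniform $Q$ is optimal by symmetry, and there are $n$ components. Take $0<R\le\ln n$.

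Here $c\ge\ln n$, with equality at the minimizer of $D+J$ for each $\sigma$. Hence $U_\sigma(t)=\infty$ for $t\le\ln n$, and $U_\sigma(t)-R=E_\sigma(R)$ for $t>\ln n$. The function $t+E_\sigma(R+t)$ is non-decreasing, so $t=\ln n$ is optimal. Moreover, $E_\sigma(R+\ln n)=\ln n-H(\sigma)+E_r^{\rm BSC}(R)$, where the superscript refers to the BSC with uniform input. Thus
\[
\Epw(R,Q)=\ln n+E_r^{\rm BSC}(R),\qquad E_r(R,Q)=\ln n+E_0^{\rm BSC}(1)-R.
\]
At $R=\ln n$, the ratio is unbounded as $n$ grows. Both bounds in theorem \ref{two} can therefore fail without connectedness.

\section{Summary and discussion}
We have determined the largest average error exponent of pairwise independent ensembles with a product input distribution, on memoryless channels with finite alphabets. For $R\le R_-$ and for $R>R_+$, no method of assessment improves on the exponent obtained with Jensen's inequality. For $R_-<R<R_+$, direct evaluation of the generalized Chernoff bound does improve on it for suitable ensembles. Theorem \ref{main} gives the exact limit of any improvement, including at the endpoint $R=R_+$.

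Formula (\ref{connected}) can be read in terms of the two replica symmetric solutions of \cite{Kabashima}. Below $R_b$, independent codewords are described by the solution RS2, which equals the union bound. Inside a bunch, rare words are as dense as in a code of rate $R+t$. When $R+t>R_b$, the bunch is in the regime of the solution RS1, where the union bound overcounts. The optimal ensemble balances this contribution against that of the unbunched pairs.

The results have three limitations. They concern ensemble averages, and give no new bound on the reliability function. We have not shown that (\ref{chernoff}) attains the whole of $\Epw$ inside the interval. Finally, LDPC ensembles are not pairwise independent, so the threshold estimates in \cite{Kabashima} lie outside the scope of our theorems.

\appendix
\section{Sharpness of the factor two}
Consider a BSC with crossover probability $p>0$, and let $Q(1)=a$. Fix $0<\eta<1$ and take $R=t=(1-\eta)a$. We let first $p\to0$ and then $a\to0$.

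As $p\to0$, $E_0(\eta)$ tends to $-\ln[(1-a)^{1+\eta}+a^{1+\eta}]=(1+\eta)a+o(a)$. Hence
\[
t+E_r(R+t,Q)\ge t+E_0(\eta)-2\eta t\ge(2-2\eta)a+o(a).
\]

Next, $U(t)\ge3a$ when $a$ is small and $p$ is small enough depending on $a$. Otherwise, along a sequence $p\to0$, there are distributions with $c<t$, $D\le3a$ and $J\le3a$. Since $D$ stays bounded, any limit point $\mu$ is supported on $x=y$. The functions $c$ and $J$ do not depend on $p$, so $c(\mu)\le t$ and
\[
3a\ge J(\mu)=-\sum_x\mu_X(x)\ln Q(x)\ge\mu_X(1)\ln(1/a).
\]
Thus $\mu_X(1)=o(a)$, which gives $c(\mu)=\KL(\mu_X\|Q)=a+o(a)>t$, a contradiction.

Therefore $U(t)-R\ge2a$, and (\ref{connected}) gives $\Epw(R,Q)\ge(2-2\eta)a+o(a)$. Using the point mass at $(0,0)$ in (\ref{Er}) gives $E_r(R,Q)\le(1+\eta)a+o(a)$. Since $\eta$ is arbitrary, the constant 2 cannot be lowered.

\end{document}
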